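# An Elementary Convergence Proof for Two-Stage Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-Stage Machine Learning (Bruns-Smith, 2025) estimates a nonparametric instrumental variables model with instruments learned from the reduced form. Its main guarantee, a finite-sample bound in the weak metric, is derived from localization results that rest on Talagrand's concentration inequality. We give a short proof from first principles. A leave-one-out argument yields a uniform Chernoff bound that replaces Talagrand's inequality, and a direct comparison with the true structural function replaces the oracle construction of the original proof. We keep the general loss, the critical-radius rate, and the confidence level, and we drop the convexity and closedness conditions on the function classes. The original statement needs one correction: when its discrepancy term is positive, it must appear under a square root. We show by counterexample and by a matching lower bound that this correction is necessary.

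## 1 Introduction

Nonparametric instrumental variables (NPIV) regression seeks a function $f_0$ of a treatment $D$ such that $\mathbb E[f_0(D)|Z]=\mathbb E[Y|Z]$, where $Y$ is an outcome and $Z$ an instrument (Newey and Powell, 2003). The Two-Stage Machine Learning (2SML) estimator of Bruns-Smith (2025) learns a basis by predicting $Y$ from $Z$, and then fits $f_0$ through its projection onto that basis. Theorem 1 of that paper bounds the resulting error by the first-stage error, the critical radius of the learned basis, a confidence term, and a testable discrepancy $\Delta$.

However, the proof depends on substantial machinery. It constructs a data-dependent class of projected functions and a population minimizer within that class. It then invokes a localized concentration lemma, which in turn requires Talagrand's inequality for empirical processes.

In this paper, we remove both ingredients. Our main tool is the inequality

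$$\mathbb E\exp\Big(n\sup_{u}\,(P_nu+Pu)\Big)\le\Big(\mathbb E\sup_u P_ne^{u}\Big)^{2n},$$

where $P_n$ and $P$ denote sample and population averages. It turns a bound in expectation into an exponential tail, and its proof uses only exchangeability and Jensen's inequality. One deviation lemma and two comparisons of empirical risks then give the theorem. We prove every step, including symmetrization and contraction.

We also correct the statement. The original bound on the unsquared error is linear in $\Delta$, and this is false in general. The correct term is $\sqrt{\max(\Delta,0)}$. The convergence rates and inference results in Bruns-Smith (2025) assume $\Delta\le0$, so the correction does not affect them.

Section 2 defines the estimator and reviews earlier arguments. Section 3 proves the uniform Chernoff bound. Section 4 states the theorem and explains the correction, and Section 5 gives concluding remarks. Appendix A completes the proof. Appendix B extends it to the Riesz loss used for debiasing.

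## 2 Problem Setup

Let $W=(D,Z,Y)$ have law $P$, and let $P_n$ be the empirical measure of iid draws $W_1,\dots,W_n$. We write $\|\cdot\|$ for the $L_2(Z)$ norm and $\mathcal Tf=\mathbb E[f(D)|Z]$. A loss $\ell(g;z,y)$ defines the risks $L(g)=P\ell(g;\cdot)$ and $L_n(g)=P_n\ell(g;\cdot)$. Let $g_0$ minimize $L$ over $L_2(Z)$. The target $f_0$ satisfies $\mathcal Tf_0=g_0$. The squared loss gives NPIV.

**Stage 1 (Learning the Basis):** An independent sample produces a predictor $\hat g$ and a reproducing kernel Hilbert space $\mathcal H_{\hat k}$. Let $\mathcal H$ be the ball of radius $b$ about zero in this space.

**Stage 2 (Fitting the Target):** Using $W_1,\dots,W_n$, compute

$$\hat{\mathcal T}f\in\operatorname*{argmin}_{h\in\mathcal H}P_n\big(f(D)-h(Z)\big)^2,\qquad \hat f\in\operatorname*{argmin}_{f\in\mathcal F}L_n(\hat{\mathcal T}f).$$

We condition on the first sample throughout, so $\hat g$ and $\mathcal H$ are fixed. We use the usual measurability convention that suprema can be computed over countable subsets.

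### 2.1 Previous Approaches to the Error Bound

The only proof of the 2SML bound that we know of is in Appendix C of Bruns-Smith (2025). It compares $\hat{\mathcal T}\hat f$ with the minimizer of $L$ over the random class $\{\hat{\mathcal T}f:f\in\mathcal F\}$. This calls for an existence argument and for quadratic growth of $L$ around that minimizer. The latter is delicate because $\hat{\mathcal T}$ is nonlinear when its constraint binds. We keep that proof's use of the sample and population projections of $f_0$, but we never introduce the random class.

The probabilistic step there is imported from Lemma 12 of Foster and Syrgkanis (2023). This lemma belongs to the theory of local Rademacher complexities (Bartlett et al., 2005; Wainwright, 2019), recently surveyed by van der Laan (2026). We follow the standard outline of that theory: a basic inequality, symmetrization, contraction, and a union bound over radii. Its difficult ingredient is the tail bound for a supremum. Table 1 lists ways to obtain one.

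**Table 1: Sources of the Exponential Tail**

| Approach | Underlying tool | Reference |
|---|---|---|
| Talagrand's inequality | Concentration in product spaces | Talagrand (1996) |
| Entropy method | Modified log-Sobolev inequalities | Massart (2000); Bousquet (2002) |
| Symmetrization | Talagrand's inequality on the cube | Panchenko (2003) |
| Offset complexity | Exponential Efron–Stein inequality | Kanade et al. (2022) |
| Leave-one-out | Jensen's inequality | Proposition 1 below |

## 3 A Uniform Chernoff Bound

For a single function, the Chernoff bound handles one observation at a time. For a supremum, the obstacle is that each new observation can change the maximizer. We therefore pad the sum with $n$ fresh observations. The maximizer cannot distinguish the new observation from the padding, so its value there behaves like an empirical average.

**Proposition 1.** *Let $\mathcal U$ be a countable, uniformly bounded class of measurable functions, and let $\rho=\mathbb E\sup_{u\in\mathcal U}P_ne^u$. Then*

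$$\mathbb E\exp\Big(n\sup_{u\in\mathcal U}\,(P_nu+Pu)\Big)\le\rho^{2n}.$$

*Proof.* By monotone convergence we may take $\mathcal U$ finite. Let $W_0',\dots,W_n'$ be fresh iid draws from $P$. For $a:\mathcal U\to\mathbb R$, define

$$\Phi(a)=\mathbb E\max_u\Big\{a(u)+\sum_{j=1}^nu(W_j')\Big\},\qquad a^w(u)=a(u)+u(w).$$

Fix $a$, and let $\hat u$ maximize $a(u)+\sum_{j=0}^nu(W_j')$, with ties broken in a fixed order. Since $\hat u$ is a candidate in the second maximum below,

$$\max_u\Big\{a(u)+\sum_{j=0}^nu(W_j')\Big\}-\max_u\Big\{a(u)+\sum_{j=1}^nu(W_j')\Big\}\le\hat u(W_0').$$

Given $W_0'$, the left side has mean $\Phi(a^{W_0'})-\Phi(a)$. Moreover, $\hat u$ is a symmetric function of $W_0',\dots,W_n'$. Jensen's inequality and exchangeability therefore give

$$\mathbb E\,e^{\Phi(a^{W_0'})-\Phi(a)}\le\mathbb E\,e^{\hat u(W_0')}=\mathbb E\,\frac1n\sum_{j=1}^ne^{\hat u(W_j')}\le\rho .$$

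Set $a_i(u)=\sum_{l\le i}u(W_l)$. Applying this bound successively, with $a=a_{i-1}$ and conditionally on $W_1,\dots,W_{i-1}$, yields $\mathbb Ee^{\Phi(a_n)}\le\rho^ne^{\Phi(0)}$. Finally, Jensen's inequality gives

$$\Phi(a_n)\ge n\max_u\,(P_nu+Pu),\qquad \Phi(0)=n\,\mathbb E\max_uP_nu\le n\log\rho.\qquad\square$$

**Remark 1.** *The potential $\Phi$ is borrowed from online learning: see the perturbed leader of Hannan (1957) and Kalai and Vempala (2005), and the random playout of Rakhlin et al. (2012). The exchangeability step is the classical leave-one-out device, as in Haussler et al. (1994). We are not aware of an earlier statement of Proposition 1.*

## 4 Theoretical Guarantees

### 4.1 Loss and Function Classes

The following conditions are a subset of Assumptions 1–4 in Bruns-Smith (2025).

**Assumption 1** (Risk)**.** *There are $A,B>0$ such that, for all $g,g'\in L_2(Z)$,*

$$\tfrac B2\|g-g'\|^2\le L(g)-L(g')-DL(g')[g-g']\le\tfrac A2\|g-g'\|^2,$$

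*where $DL$ is the directional derivative.*

**Assumption 2** (Function Classes)**.** *We have $\hat g\in\mathcal H_{\hat k}\subseteq L_2(Z)$, $f_0\in\mathcal F$, and $\|f_0\|_\infty\le1$.*

**Assumption 3** (Learned Ball)**.**

1. *For $h,h'\in\mathcal H$, $\ |\ell(h;z,y)-\ell(h';z,y)|\le C|h(z)-h'(z)|$.*
2. *Every $h\in\mathcal H$ satisfies $\|h\|_\infty\le1$.*
3. *Some $h^*\in\mathcal H$ minimizes $\mathbb E[(f_0(D)-h(Z))^2]$ over all of $\mathcal H_{\hat k}$.*

Part 1 states the Lipschitz condition in the pointwise sense that the original proof needs for the Foster–Syrgkanis lemma. Appendix B gives a weaker condition for losses that also depend on $h$ away from $z$. We do not require the loss itself, or the class $\mathcal F$, to be convex.

### 4.2 Convergence in the Weak Metric

With independent uniform signs $\epsilon_i$, let

$$\mathcal R_n(s)=\mathbb E\sup_{h\in\mathcal H:\,\|h\|\le s}\Big|\frac1n\sum_{i=1}^n\epsilon_ih(Z_i)\Big|.$$

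The critical radius of $\mathcal H$ is the infimum of the $\delta>0$ with $\mathcal R_n(\delta)\le\delta^2$.

**Theorem 1** (Weak-Metric Error of 2SML)**.** *Suppose Assumptions 1–3 hold. Let $\delta_n^b$ be at least the critical radius of $\mathcal H$, let $0<\eta\le1/2$, and put*

$$R=\|\hat g-g_0\|+\delta_n^b+\sqrt{\frac{\log(1/\eta)}n},\qquad \Delta=L(\mathcal T\hat f)-L(\hat{\mathcal T}\hat f).$$

*There is a constant $K$, depending only on $A,B,C$, such that with probability at least $1-2\eta$,*

$$\frac2A\,\Delta\;\le\;\|\mathcal T(\hat f-f_0)\|^2\;\le\;\frac2B\big(KR^2+\Delta\big).\tag{1}$$

*In particular, $\|\mathcal T(\hat f-f_0)\|=O\big(R+\sqrt{\max(\Delta,0)}\big)$.*

The proof is in Appendix A.

### 4.3 Why Is the Square Root Needed?

Bruns-Smith (2025) states the conclusion as $\|\mathcal T(\hat f-f_0)\|\le O(R+\Delta)$. The difference arises in the first chain of inequalities in that proof, where strong convexity and smoothness are applied to norms instead of squared norms.

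When $\Delta\le0$, Theorem 1 gives the original bound. The error is $O(R)$, and (1) forces $|\Delta|\le KR^2$, so the negative term is of lower order. In fact the error is at most $K'R+\Delta$ for a constant $K'$ depending only on $A,B,C$ (Appendix A.2).

When $\Delta>0$, the lower bound in (1) shows that the original inequality can hold only if $\sqrt\Delta=O(R+\Delta)$. In that case it follows from our upper bound. Thus (1) recovers the original inequality wherever it is valid. The next example shows that it can fail.

**Example** (Failure of the Linear Bound)**.** Let $D=Z$ be a uniform sign, let $Y=0$, and use the squared loss, so that $f_0=g_0=0$. Take the first-stage class to be the constants in $[-1,1]$, with $\hat k\equiv1$ and $b=1$. Let $\mathcal F=\{d\mapsto\alpha+\theta d:|\alpha|+|\theta|\le1\}$. All four original assumptions hold, $\hat g=0$, and we may take $\delta_n^b=n^{-1/2}$.

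Here $\hat{\mathcal T}f$ is the sample mean of $f$. Write $\bar D$ for the sample mean of $D$. For $n\ge16$, the function $\hat f(d)=n^{-1/4}(d-\bar D)$ lies in $\mathcal F$ and has zero projected loss, so it is a second-stage minimizer. It satisfies

$$\|\mathcal T(\hat f-f_0)\|^2=\Delta=n^{-1/2}(1+\bar D^2).$$

The error is at least $n^{-1/4}$, while $R+\Delta=O(n^{-1/2})$ for fixed $\eta$.

The failure also occurs with a unique minimizer. Make $Y$ an independent sign, take both samples of odd size $n$, and let $\mathcal F=\{d\mapsto\theta d:|\theta|\le n^{-1/4}\}$. Then $\hat\theta$ is $\bar Y/\bar D$ clipped to this interval. With probability tending to one, the error is $n^{-1/4}$, whereas $0\le\Delta\le n^{-1/2}$ and $R=O_p(n^{-1/2})$.

## 5 Conclusion

The 2SML error bound follows from two empirical risk comparisons and a tail bound with a leave-one-out proof. Proposition 1 is cruder than Talagrand's inequality: it uses identically distributed observations and loses a constant factor on the expected supremum. Neither limitation matters here, and the same substitution may shorten other critical-radius analyses.

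## A Details for Theoretical Results

### A.1 Uniform Deviation Lemma

Put $r^2=(\delta_n^b)^2+\log(1/\eta)/n$. For $s\ge r$, choose $0<\delta\le s$ with $\mathcal R_n(\delta)\le\delta^2$. Multiplication by $\delta/s$ maps $\mathcal H$ into itself, so

$$\mathcal R_n(s)\le(s/\delta)\,\mathcal R_n(\delta)\le s^2.\tag{2}$$

**Lemma 1.** *Suppose $|\psi_h(w)-\psi_{h'}(w)|\le c\,|h(z)-h'(z)|$ for all $h,h'\in\mathcal H$ and $w=(d,z,y)$. Fix $0<\lambda\le1/4$. With probability at least $1-\eta$, every $h\in\mathcal H$ satisfies*

$$|(P_n-P)(\psi_h-\psi_{h^*})|\le16c\,\big(\lambda\|h-h^*\|^2+r^2/\lambda\big).$$

*Proof.* Let $v_h=\lambda(\psi_h-\psi_{h^*})/c$ and $g_h=\lambda(h-h^*)$. Then $g_h\in\mathcal H$ and $|v_h|\le|g_h|\le1/2$. Fix $s\ge r$, and take all suprema over $\{h\in\mathcal H:\|g_h\|\le s\}$.

Since $|e^{v_h}-e^{v_{h'}}|\le\sqrt e\,|g_h-g_{h'}|$, symmetrization and contraction (Appendix A.3) and (2) give

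$$\mathbb E\sup_h\,(P_n-P)e^{v_h}\le2\sqrt e\,\mathcal R_n(s)\le2\sqrt e\,s^2.\tag{3}$$

This supremum is nonnegative because $v_{h^*}=0$.

Let $u_h=v_h-Pv_h$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $Pe^{u_h}\le1+s^2$. Also $e^{-Pv_h}\le\sqrt e$, so

$$\mathbb E\sup_hP_ne^{u_h}=\mathbb E\sup_h\big\{Pe^{u_h}+e^{-Pv_h}(P_n-P)e^{v_h}\big\}\le1+s^2+2e\,s^2\le e^{13s^2/2}.$$

Apply Proposition 1 to the centered functions $u_h$, followed by Markov's inequality:

$$\mathbb P\Big(\sup_h\,(P_n-P)v_h>16s^2\Big)\le e^{13ns^2-16ns^2}=e^{-3ns^2}.$$

Use this for $\psi$ and $-\psi$ at $s^2=jr^2$, $j=1,2,\dots$. The failure probabilities sum to at most $2\sum_{j\ge1}\eta^{3j}\le\eta$. Outside these events, choosing the least $j\ge1$ with $\|g_h\|^2\le jr^2$ gives $|(P_n-P)v_h|\le16(\|g_h\|^2+r^2)$. Multiply by $c/\lambda$. $\square$

### A.2 Proof of Theorem 1

*Proof.* Write $\hat h=\hat{\mathcal T}\hat f$, $h_0=\hat{\mathcal T}f_0$, and $\mathcal E(g)=L(g)-L(g_0)$. Note that $r\le R$. The derivative of $L$ vanishes at $g_0$, so Assumption 1 gives

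$$\tfrac B2\|g-g_0\|^2\le\mathcal E(g)\le\tfrac A2\|g-g_0\|^2.\tag{4}$$

We have $\mathcal Tf_0=g_0$ and $\mathcal E(\mathcal T\hat f)=\mathcal E(\hat h)+\Delta$, with $\mathcal E(\hat h)\ge0$. By (4), both sides of (1) follow once we show $\mathcal E(\hat h)\le KR^2$.

**Bounding the projection error:** Let $q_h(w)=(f_0(d)-h(z))^2$. Since $\mathcal Tf_0=g_0$, the risk $Pq_h$ equals $\|h-g_0\|^2$ plus a constant. Thus $h^*$ is the orthogonal projection of $g_0$ onto the linear space $\mathcal H_{\hat k}$, which contains $\hat g$. Consequently

$$\|h^*-g_0\|\le\|\hat g-g_0\|\le R,\qquad P(q_{h_0}-q_{h^*})=\|h_0-h^*\|^2.$$

The definition of $h_0$ gives $P_n(q_{h_0}-q_{h^*})\le0$. By Lemma 1 with $\psi=q$, $c=4$, and $\lambda=1/128$, with probability at least $1-\eta$,

$$\|h_0-h^*\|^2\le\tfrac12\|h_0-h^*\|^2+8192\,r^2.$$

Hence $\|h_0-h^*\|\le128R$, and (4) gives $\mathcal E(h_0)\le\frac A2(129R)^2$.

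**Bounding the second-stage risk:** Because $f_0\in\mathcal F$, we have $L_n(\hat h)\le L_n(h_0)$. Apply Lemma 1 to $\ell$, with $c=C$ and $\lambda=\min\{1/4,B/(128C)\}$. It holds simultaneously at $\hat h$ and $h_0$, so with probability at least $1-\eta$,

$$\mathcal E(\hat h)\le\mathcal E(h_0)+\tfrac B8\|\hat h-h^*\|^2+\tfrac B8\|h_0-h^*\|^2+32C\,r^2/\lambda.$$

By the triangle inequality and (4),

$$\tfrac B8\|\hat h-h^*\|^2\le\tfrac B4\|\hat h-g_0\|^2+\tfrac B4R^2\le\tfrac12\mathcal E(\hat h)+\tfrac B4R^2.$$

On the intersection of the two events, every other term on the right of the previous bound is $O(R^2)$, with constants depending only on $A,B,C$. Rearranging gives $\mathcal E(\hat h)\le KR^2$. $\square$

For the claim about negative $\Delta$ in Section 4.3, note that $|\hat h|,|g_0|\le1$, so $\mathcal E(\hat h)\le2A$. Hence $-\Delta\le\mathcal E(\hat h)\le\min\{2A,KR^2\}\le\sqrt{2AK}\,R$. Together with (1), this bounds the error by $K'R+\Delta$ with $K'=\sqrt{2K/B}+\sqrt{2AK}$.

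### A.3 Symmetrization and Contraction

For completeness, we prove the two classical inequalities used in (3) (Ledoux and Talagrand, 1991). The argument for the second is due to Meir and Zhang (2003). If uniformly bounded functions satisfy $|\varphi_t-\varphi_{t'}|\le|\gamma_t-\gamma_{t'}|$ pointwise, then

$$\mathbb E\sup_t\,(P_n-P)\varphi_t\le\frac2n\,\mathbb E\sup_t\sum_i\epsilon_i\varphi_t(W_i)\le\frac2n\,\mathbb E\sup_t\sum_i\epsilon_i\gamma_t(W_i).$$

For the first inequality, Jensen's inequality bounds the left side by $\frac1n\mathbb E\sup_t\sum_i(\varphi_t(W_i)-\varphi_t(W_i'))$, where the $W_i'$ are independent copies. Swapping $W_i$ and $W_i'$ inserts the signs without changing the law. Splitting the supremum gives the factor two.

For the second, condition on the data and on all signs except $\epsilon_i$, and let $a(t)$ be the sum of the other terms. Then

$$2\,\mathbb E_{\epsilon_i}\sup_t\{a(t)+\epsilon_i\varphi_t(W_i)\}=\sup_{t,t'}\big\{a(t)+a(t')+|\varphi_t(W_i)-\varphi_{t'}(W_i)|\big\}.$$

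The right side cannot decrease when $\varphi$ is replaced by $\gamma$. Make this replacement for one $i$ at a time.

## B Extension to the Riesz Loss

The Riesz loss $h(z)^2-2m(h;z)$ can depend on values of $h$ away from $z$, so it need not be Lipschitz in $h(z)$. We cover it by changing the single estimate (3).

**Proposition 2.** *Theorem 1 remains true if part 1 of Assumption 3 is replaced by the following condition. There are seminorms $|\cdot|_w$ on $\mathcal H_{\hat k}$, induced by positive semi-definite bilinear forms measurable in $w$, such that for all $h,h'\in\mathcal H$,*

$$|\ell(h;w)-\ell(h';w)|\le C|h-h'|_w,\qquad |h|_w\le1,\qquad\mathbb E|h|_W^2\le\|h\|^2.$$

Taking $|h|_w=\|h\|$ covers losses that are Lipschitz in $L_2(Z)$. For the Riesz loss, suppose $m$ is linear in $h$, bounded by $M$ on $\mathcal H$, and satisfies $\mathbb E[m(h;Z)^2]\le M^2\|h\|^2$. The last condition is the mean-square continuity in Assumption 6 of Bruns-Smith (2025). We can then take $|h|_w^2=\frac12\big(h(z)^2+m(h;z)^2/M^2\big)$ and $C=\sqrt{8(1+M^2)}$.

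We use the vector form of contraction (Maurer, 2016). If $t$ ranges over a finite set, and $\varphi_i(t)\in\mathbb R$ and $\gamma_i(t)\in\mathbb R^p$ satisfy $|\varphi_i(t)-\varphi_i(t')|\le\|\gamma_i(t)-\gamma_i(t')\|_2$, then

$$\mathbb E\max_t\sum_i\epsilon_i\varphi_i(t)\le\sqrt2\,\mathbb E\max_t\sum_i\langle\xi_i,\gamma_i(t)\rangle,$$

where the $\xi_i$ are independent and uniform on $\{-1,1\}^p$.

*Proof of Proposition 2.* In the proof of Lemma 1 for $\psi=\ell$, we still have $|v_h|\le1/2$ and $Pv_h^2\le s^2$. It remains to replace (3), and it suffices to do so for finitely many $h$.

Give the span of the corresponding $g_h$ the Hilbert norm

$$\|g\|_*^2=\|g\|^2/s^2+\|g\|_{\mathcal H_{\hat k}}^2/b^2,$$

and choose an orthonormal basis $e_1,\dots,e_p$. Put $N=n\sum_j\|e_j\|^2$, $X_i=(e_j(Z_i))_{j\le p}$, and $S=\|\sum_i\epsilon_iX_i\|_2$.

We first bound $N$, an estimate of the type found in Mendelson (2003). The unit ball of $\|\cdot\|_*$ lies in $\{g\in\mathcal H:\|g\|\le s\}$. Hence $\|X_i\|_2\le1$, and $\mathbb ES\le ns^2$ by (2). Expanding gives $\mathbb ES^2=N$ and

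$$\mathbb ES^4=\mathbb E\Big(\sum_i\|X_i\|_2^2\Big)^2+2\sum_{i\ne l}\mathbb E\langle X_i,X_l\rangle^2\le N+3N^2.$$

Hölder's inequality gives $N^3\le(\mathbb ES)^2\,\mathbb ES^4$, so $N\le4(\mathbb ES)^2$ if $N\ge1$. Since $2ns^2\ge2\log2>1$, we have $\sqrt N\le2ns^2$ in all cases.

Now write $|\sum_j\theta_je_j|_w=\|M_w\theta\|_2$ for a matrix $M_w$. The coordinate vector $\theta_h$ of $g_h$ has length at most $\sqrt2$. Symmetrization, vector contraction, and Cauchy–Schwarz give

$$\begin{aligned}\mathbb E\max_h\,(P_n-P)e^{v_h}&\le\frac{2\sqrt{2e}}n\,\mathbb E\max_h\sum_i\langle\xi_i,M_{W_i}\theta_h\rangle\\&\le\frac{4\sqrt e}n\Big(n\sum_j\mathbb E|e_j|_W^2\Big)^{1/2}\le\frac{4\sqrt{eN}}n\le8\sqrt e\,s^2.\end{aligned}$$

Since $2(1+8e)<46$, Lemma 1 follows with $49$ in place of $16$. Appendix A.2 then applies with $\lambda=\min\{1/4,B/(392C)\}$ in its second step. $\square$
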